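# Paying Only for the Kinks Near the Solution: The Query Complexity of Regularized Piecewise Linear Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a $\gamma$-strongly convex function plus $m$ convex $L$-Lipschitz terms, where term $i$ is linear within an unknown distance $\rho_i$ of the solution. We give an algorithm that reaches expected error $O(\varepsilon)$ using, in expectation and up to logarithmic factors,
$$m+\min_{\mathcal W\subseteq[m]}\Big\{\sum_{i\notin\mathcal W}\sqrt{\frac{L}{\gamma\rho_i}}+\frac{L|\mathcal W|^{3/2}}{\sqrt{\gamma\varepsilon}}\Big\}$$
queries. A query evaluates the smooth upper envelopes of one term at one point. For the hinge loss, this costs one inner product and a few scalar operations. More generally, with such queries, the accelerated rate for smooth finite sums requires each term to have a quadratic upper bound only at the solution.

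We prove a lower bound that matches up to logarithmic factors. It holds in high dimension, for bounded queries and $\varepsilon\le mL^2/(5\gamma)$, and for every list of distances whose two smallest entries coincide. We also give instances on which our algorithm needs $\tilde O(m)$ queries, while safe ball screening, combined with any solver that visits terms in a nonadaptive order, needs $\Omega(m^{4/3})$.

## 1 Introduction

Many learning problems are nonsmooth in principle but nearly smooth where it matters. Each training example of a support vector machine contributes a kink to the objective, yet the optimal classifier typically lies on few of these kinks and far from most of them. The constraints in the dual of a sparse regression problem behave similarly.

Johnson and Guestrin [1] put such problems in a common form, a strongly convex function plus many piecewise terms, and studied two ways to use this form. *Screening* [3, 4] linearizes a term once it is certified to be linear near the solution. A *working set* method guesses which terms matter and revises its guess. In their experiments, screening lost its value as the number of terms grew, while working sets did not.

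Their analysis, and its extension in [2], bounds the progress of each outer iteration but not the total work. The theory of nonsmooth finite sums does bound total work, and tightly [5–7], but it treats every term as if its kink passed through the solution. This leaves two questions. How much work does structure at the solution save when that structure is unknown in advance? And can screening obtain the same savings?

We answer the first question up to logarithmic factors, in a model that counts queries to individual Lipschitz terms. A term whose nearest kink lies at distance $\rho_i$ from the solution contributes about $1+\sqrt{L/(\gamma\rho_i)}$ queries. The terms with kinks at the solution contribute the worst-case cost of a problem containing those terms alone. Our algorithm knows neither the distances nor the active terms. In high dimension, under mild conditions on the distances and the accuracy, knowing them would not help.

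The algorithm rests on one observation. Give each term its own smoothing width. The smoothed objective is jointly convex in the point and the widths, and the running time of an accelerated solver is also convex in the widths. We can therefore *add the running time to the objective* and minimize both together. Nothing here requires linear pieces, so we obtain a result for general convex terms of at most quadratic growth.

We answer the second question negatively for ball tests applied to solvers with a nonadaptive visiting order. This class includes the screening methods compared in [1]. In the worst case, it loses a polynomial factor in $m$.

## 2 Envelope framework

We consider the problem
$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x):=\psi(x)+\sum_{i=1}^m\phi_i(x).\tag{P}$$
Here $\psi$ is closed, proper and $\gamma$-strongly convex, and its proximal map is available. Each $\phi_i:\mathbb R^n\to\mathbb R$ is convex and bounded above by some quadratic. We write $x^\star$ for the solution and $f^\star$ for its value, and we use "linear" to mean affine.

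The *margin* of term $i$ is
$$\rho_i:=\sup\{r\ge0:\ \phi_i\text{ is linear on the ball }B(x^\star,r)\}.$$
Terms outside $\mathcal W^\star:=\{i:\rho_i=0\}$ can be replaced by their linear pieces without changing $x^\star$ [1, Proposition 2.1].

For a *width* $s>0$, define the *upper envelope*
$$U_i(x,s):=\inf\Big\{v:\ \exists g\ \ \forall h,\ \ \phi_i(x+h)\le v+\langle g,h\rangle+\frac{\|h\|^2}{2s}\Big\},$$
and set $U_i(x,0):=\phi_i(x)$. Thus $U_i(\cdot,s)$ is the infimum of all quadratics with Hessian $I/s$ that lie above $\phi_i$. For fixed $s$, this is a classical construction [12, 13]; see also [14]. It is finite everywhere or nowhere. Let $S_i>0$ be the supremum of the widths for which it is finite. For Lipschitz terms, $S_i=\infty$.

**Lemma 2.1** (Properties of envelopes; proven in Appendix A). *The function $U_i$ is jointly convex on $\mathbb R^n\times[0,\infty)$, nondecreasing in $s$, and at least $\phi_i$. If $\phi_i$ is $L$-Lipschitz, then $U_i(x,s)\le\phi_i(x)+L^2s/2$. If $\phi_i$ is also linear on $B(x,\rho)$, then $U_i(x,s)=\phi_i(x)$ for all $s\le\rho/L$.*

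A *query* $(i,x)$ returns $U_i(x,s)$ and $\nabla_xU_i(x,s)$ as functions of the scalar $s$. Write $\Psi(x,s):=\psi(x)+\sum_iU_i(x,s_i)$ for a vector of widths $s$. We measure the difficulty of (P) by
$$H(\varepsilon):=\inf\Big\{\sum_{i=1}^m\Big(1+\frac1{\sqrt{\gamma s_i}}\Big):\ x\in\mathbb R^n,\ s\in(0,\infty)^m,\ \Psi(x,s)\le f^\star+\varepsilon\Big\}.$$
The sum is the accelerated cost of a finite sum with smoothness constants $1/s_i$. So $H(\varepsilon)$ is the cost of the best smoothing that one could choose *after seeing the solution*.

**Proposition 2.2** (Bounds from structure at $x^\star$; proven in Appendix A).

*(a) Suppose that for each $i$ there are $g_i$ and $c_i\ge 0$ with $\phi_i(x^\star+h)\le\phi_i(x^\star)+\langle g_i,h\rangle+\frac{c_i}2\|h\|^2$ for all $h$. Then $H(\varepsilon)\le m+\sum_i\sqrt{c_i/\gamma}$ for every $\varepsilon>0$.*

*(b) Suppose that every $\phi_i$ is $L$-Lipschitz. Then*
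$$H(\varepsilon)\le K(\varepsilon):=m+\min_{\mathcal W\subseteq[m]}\Big\{\sum_{i\notin\mathcal W}\sqrt{\frac L{\gamma\rho_i}}+\frac{L|\mathcal W|^{3/2}}{\sqrt{\gamma\varepsilon}}\Big\}.\tag{1}$$

Taking $\mathcal W=[m]$ in (1) gives the worst-case rate of [5]. Taking $\mathcal W=\mathcal W^\star$ gives that rate for the active terms alone, plus a sum that does not depend on $\varepsilon$.

## 3 Theoretical results

The widths that attain $H(\varepsilon)$ depend on $x^\star$. We now show how to learn equally good widths during optimization.

### 3.1 A general mechanism for pricing computation

A *price* is a convex nonincreasing function $p:[0,\infty)\to[0,\infty]$ that is finite on $(0,\infty)$. It represents the cost of handling a term at a given width. For $\mu>0$, define
$$P(s):=\sum_ip(s_i),\qquad\Phi_\mu(x,s):=\Psi(x,s)+\mu P(s).$$
By Lemma 2.1, $\Phi_\mu$ is jointly convex, and
$$\Phi_\mu(x,s)-f^\star\ \ge\ \big(f(x)-f^\star\big)+\mu P(s).\tag{2}$$
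A small value of $\Phi_\mu$ therefore ensures both an accurate point and cheap widths.

Fix initial widths $s_{0,i}\in(0,S_i)$, which also serve as caps. Given current widths $0<s\le s_0$, we let each width shrink by at most a factor of two:
$$\hat\phi_i(y):=\min_{s_i/2\le w\le s_{0,i}}\big\{U_i(y,w)+\mu p(w)\big\},\qquad\hat f:=\psi+\sum_i\hat\phi_i.\tag{3}$$

**Lemma 3.1** (A smooth subproblem closes half the gap; proven in Appendix A). *Each $\hat\phi_i$ is convex and has a $(2/s_i)$-Lipschitz gradient, which one query determines. For all $x,\bar x$ and all $0\le\bar s\le s_0$,*
$$\hat f(x)\le\Phi_\mu(x,s)\qquad\text{and}\qquad\min\hat f\le\tfrac12\Phi_\mu(x,s)+\tfrac12\Phi_\mu(\bar x,\bar s).$$

The restriction on the widths makes the subproblem smooth. It still admits the midpoint between the current pair and *any* competing pair, including the best one.

### 3.2 Soft working set algorithm

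Algorithm 1 repeats this step while lowering $\mu$. Its input includes any $\Delta_0>0$ with $\Delta_0\ge\Psi(x_0,s_0)-f^\star$.

---
**Algorithm 1** Priced smoothing

**input** $x_0\in\operatorname{dom}\psi$, widths $s_0$, price $p$, bound $\Delta_0$

**for** $t=1,2,\dots$ **do**

1. *Form subproblem:* Set $\mu_t:=(3/4)^t\Delta_0$. Define $\hat f_t$ by (3), using $s_{t-1}$ and $\mu_t$.
2. *Solve approximately:* Find $x_t$ such that, conditionally on the past, $\mathbb E[\hat f_t(x_t)-\min\hat f_t]\le\frac14[\hat f_t(x_{t-1})-\min\hat f_t]$.
3. *Update widths:* Let $s_{t,i}$ be a minimizing $w$ in (3) at $y=x_t$.

---

**Theorem 3.2** (Accuracy and cost for any price; proven in Appendix C). *Let $\varepsilon\ge0$. Suppose that $\bar x$ and $0\le\bar s\le s_0$ satisfy $\Psi(\bar x,\bar s)\le f^\star+\varepsilon$, and put $Q:=\max\{1+P(s_0),\frac94P(\bar s)\}$. Then for all $t\ge0$,*
$$\mathbb E\big[f(x_t)-f^\star+\mu_tP(s_t)\big]\le\varepsilon+\mu_tQ.$$

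Our main result uses the price $p(s)=(\gamma s)^{-1/2}$. For step 2 it uses the accelerated solver of Appendix B, which visits term $i$ with probability proportional to $p(s_{t-1,i})$. Membership in the working set becomes a matter of degree: narrow terms are visited often, and wide terms rarely.

**Theorem 3.3** (Total work; proven in Appendix C). *Run Algorithm 1 with this price and solver, and with $s_{0,i}=\min\{1/\gamma,S_i/2\}$. For every $\varepsilon\in(0,\Delta_0]$, iteration $T=\lceil\log_{4/3}(\Delta_0H(\varepsilon)/\varepsilon)\rceil$ satisfies $\mathbb E f(x_T)-f^\star\le5\varepsilon$. The expected number of queries and of proximal steps on $\psi$ through iteration $T$ is*
$$O\Big(H(\varepsilon)\log^2\frac{2\Delta_0H(\varepsilon)}{\varepsilon}\Big).$$

The constant is absolute. One run satisfies the theorem for all $\varepsilon$, without being given $\varepsilon$, $H$, the $c_i$ or the $\rho_i$. Under Proposition 2.2(a), convergence is linear, even if the terms have kinks arbitrarily close to $x^\star$.

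A bounded price gives a guarantee on the number of terms that need special treatment.

**Corollary 3.4** (Small working sets; proven in Appendix C). *Let every $\phi_i$ be $L$-Lipschitz. Fix $r>0$ and let $N:=\max\{1,\#\{i:\rho_i<r\}\}$. Run Algorithm 1 with $p(s)=(1-Ls/r)_+$, $s_{0,i}=r/L$, and any solver that meets step 2. Then $\mathcal W_t:=\{i:s_{t,i}<r/(2L)\}$ satisfies*
$$\mathbb E|\mathcal W_t|\le\tfrac92N,\qquad\mathbb Ef(x_t)-f^\star\le\tfrac94N\big(\tfrac34\big)^t\Delta_0.$$
*In subproblem $t+1$, every term outside $\mathcal W_t$ has a $(4L/r)$-Lipschitz gradient.*

**Practical considerations** Envelopes can be hard to compute for general terms, but they are explicit in the examples of §4. For $\phi_i(x)=Cz_+$ with $z=1-b_i\langle a_i,x\rangle$ and $b_i=\pm1$, put $v=Cs\|a_i\|^2/2$. Then $U_i(x,s)=C(z+v)^2/(4v)$ when $|z|\le v$, and $U_i(x,s)=Cz_+$ otherwise. With the price of Theorem 3.3, the minimization in (3) amounts to solving a quartic in $\sqrt v$ and clipping the result.

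If $\phi_i(x)=\ell_i(A_i^\top x)$ with $\|A_i\|_2\le1$, one may use the envelope of $\ell_i$ at $A_i^\top x$ in place of $U_i$, both in the algorithm and in $H$. This function is jointly convex and is an infimum of quadratics with Hessian at most $I/s$, so the proofs are unchanged.

**Relation to existing methods**

- *Margin-dependent analysis.* The closest result is the refined analysis of stochastic dual coordinate ascent by Shalev-Shwartz and Zhang [8]. Suppose that $L\tau\cdot\#\{i:\rho_i<\tau\}\le\varepsilon$. For hinge and absolute losses, their bound for dual error $O(\varepsilon)$ charges *every* term $\tilde O(1+L/(\gamma\tau))$. Bound (1) charges term $i$ only $\tilde O(1+\sqrt{L/(\gamma\max\{\rho_i,\tau\})})$.
- *Adaptive sampling.* The methods in [9, 10] adapt their sampling to smoothness in a ball around the current iterate or to current dual residuals. Their guarantees are unaccelerated and depend on those quantities.
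- *Smoothness at one point.* Goujaud, Taylor and Dieuleveut [11] show that a quadratic upper bound at the minimizer does not permit acceleration from subgradients alone. Theorem 3.3 avoids this obstacle by using a stronger query.
- *Smoothing.* The reductions in [5, 6] use one width for all terms. Optimizing a scale jointly with the parameters goes back to Huber's concomitant scale [15], and the schedule for $\mu$ follows barrier methods. The new step is to price individual widths by the running time they cause.

### 3.3 Matching lower bound

For lower bounds, we take $\psi=\frac\gamma2\|x\|^2$ and strengthen the query. In addition to the envelopes, a query $(i,x)$ now returns:

- $\phi_i(x)$ and $\partial\phi_i(x)$;
- $\operatorname{prox}_{s\phi_i}(x)$ for every $s>0$;
- the radius of the largest ball around $x$ on which $\phi_i$ is linear.

These answers support subgradient methods, dual coordinate ascent and the linearity tests behind [1].

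Algorithms may be randomized, and we make no span assumption. We require only that their queries and outputs have norm at most $R$, where $R$ is arbitrary but fixed before the dimension. Algorithm 1, started at $0$ with a fixed query budget, has this property because its gradients are bounded.

**Theorem 3.5** (Lower bound for each margin profile; proven in Appendix E). *There is an absolute constant $c>0$ with the following property. Let $m\ge2$, $0\le\rho_1=\rho_2\le\rho_3\le\dots\le\rho_m<\infty$, $0<\varepsilon\le mL^2/(5\gamma)$ and $R>0$. In a sufficiently large dimension, every algorithm making at most $cK(\varepsilon)$ queries fails to reach error $\varepsilon$, with probability greater than $1/2$, on some instance whose terms are piecewise linear and $L$-Lipschitz and have margins at least $\rho_1,\dots,\rho_m$.*

Some condition like $\rho_1=\rho_2$ is needed, since a single difficult term can be handled by one proximal step. By Markov's inequality, Theorems 3.3 and 3.5 determine the complexity of each such class up to a squared logarithm.

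## 4 Comparing the scalability of screening and soft working sets

A *ball screening method* is an algorithm in the model of §3.3 with the following form.

1. After each query it may announce a ball, with center of norm at most $R$, that is certain to contain $x^\star$. Every term that is linear on this ball is *eliminated* at no cost.
2. Until the first elimination, it visits the terms in an order chosen independently of the instance, such as cyclic, shuffled or uniformly random order.

The query points and the balls may be chosen by any rule. The class contains dual coordinate ascent and its accelerated variants with such orders, combined with the test of [1], gap-safe spheres [4], or any other safe ball.

**Theorem 4.1** (Polynomial separation; proven in Appendix F). *Let $\gamma=L=1$, let $m$ be sufficiently large, and fix $R$. In a sufficiently large dimension there is a family of piecewise linear instances with $\mathcal W^\star=\emptyset$ such that:*

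*(a) on every instance and for every $\varepsilon\in(0,1]$, Algorithm 1 reaches expected error $\varepsilon$ with $O(m\log^2(m/\varepsilon))$ expected queries;*

*(b) for every ball screening method there is an instance on which, with probability at least $2/3$, the method eliminates no term and has error at least $1$ throughout its first $\Omega(m^{4/3})$ queries.*

We next apply Theorem 3.3 to the two problems studied in [1]. Details are in Appendix G.

**Group lasso** Consider $\frac12\|A\omega-b\|^2+\lambda\sum_i\|\omega_i\|$, with column blocks satisfying $\|A_i\|_2\le1$. Suppose that we know a bound $D\ge\max_i\|\omega_i^\star\|$. The optimal residual $x^\star=b-A\omega^\star$ can then be found with expected squared error $O(\varepsilon)$ using
$$\tilde O\Big(m+\min_{\mathcal W}\Big\{\sum_{i\notin\mathcal W}\sqrt{\frac D{\lambda-\|A_i^\top x^\star\|}}+\frac{D|\mathcal W|^{3/2}}{\sqrt\varepsilon}\Big\}\Big)$$
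expected block products. No restricted eigenvalue or incoherence condition is needed.

**Support vector machines** Consider $f(x)=\frac12\|x\|^2+C\sum_i(1-b_i\langle a_i,x\rangle)_+$ with $\|a_i\|\le1$ and $b_i=\pm1$.

**Corollary 4.2** (SVM training). *Suppose that an integer $N_0\le m$ and a number $\nu$ satisfy $\#\{i:|1-b_i\langle a_i,x^\star\rangle|\le t\}\le N_0+\nu mt$ for all $t\ge0$. Then*
$$H(\varepsilon)\le m\big(1+2\sqrt{\nu C}\big)+CN_0^{3/2}/\sqrt\varepsilon.$$
*If the vectors $b_ia_i$ are i.i.d. and all their one-dimensional marginals have density at most $\nu_0$, the assumption holds with probability at least $1-1/m$, with $N_0=O(n\log m)$ and $\nu=O(1+\nu_0)$.*

Fix $n$, $C$ and $\nu_0$. A gap-safe sphere has constant radius when the gap is constant. At that accuracy, the bounds of [5] and [8] are both $\tilde O(m^{3/2})$. Our bound is $\tilde O(m)$, and it remains so down to $\varepsilon=m^{-2}$.

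## 5 Discussion

For strongly regularized sums of Lipschitz terms, the margins at the solution govern the number of queries, and learning them costs at most logarithmic factors. Ball screening must locate the solution before it can redirect any effort. Priced smoothing redirects effort from the start, which accounts for the separation.

The results have limits. The lower bounds use high-dimensional terms with many pieces, so they concern the class (P) rather than SVMs or the lasso specifically. Theorem 4.1 does not cover safe regions other than balls, and its upper bound concerns Algorithm 1 rather than the working set algorithm of [1]. We have not evaluated Algorithm 1 empirically.

## Appendix A: Envelopes

**Proof of Lemma 2.1.** Monotonicity in $s$ is immediate, and taking $h=0$ shows $U_i\ge\phi_i$.

For convexity, let $(v_j,g_j)$ be admissible at $(x_j,s_j)$ for $j=1,2$. If $s_j=0$, take $v_j=\phi_i(x_j)$ and $g_j=0$. Let $(x,s)=\sum_j\alpha_j(x_j,s_j)$ be a convex combination with positive weights. The case $s=0$ is convexity of $\phi_i$. Otherwise, given $h$, put $h_j=(s_j/s)h$. Then $\sum_j\alpha_jh_j=h$, so
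$$\phi_i(x+h)\le\sum_j\alpha_j\phi_i(x_j+h_j)\le\sum_j\alpha_jv_j+\Big\langle\sum_j\frac{\alpha_js_j}sg_j,h\Big\rangle+\frac{\|h\|^2}{2s}.$$
Hence $U_i(x,s)\le\sum_j\alpha_jv_j$.

For a Lipschitz term, take $g=0$ and use $L\|h\|\le L^2s/2+\|h\|^2/(2s)$. If the term is linear with slope $g$ on $B(x,\rho)$ and $\rho>0$, then
$$\phi_i(x+h)-\phi_i(x)-\langle g,h\rangle\le2L(\|h\|-\rho)_+\le\frac L{2\rho}\|h\|^2.$$
The first inequality holds because the left side is $2L$-Lipschitz and vanishes for $\|h\|\le\rho$. The second follows from $(\|h\|-2\rho)^2\ge0$. ∎

**Proof of Proposition 2.2.** Take $x=x^\star$. For (a), take $s_i=1/c_i$. For (b), it suffices to consider $\mathcal W\supseteq\mathcal W^\star$. Take $s_i=\rho_i/L$ outside $\mathcal W$ and $s_i=\varepsilon/(L^2|\mathcal W|)$ inside it. Lemma 2.1 gives $\Psi(x^\star,s)\le f^\star+\varepsilon/2$. In both parts, infinite widths are understood as limits. ∎

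**Proof of Lemma 3.1.** The minimand in (3) is convex and finite for $w\in(0,S_i)$. It is therefore continuous there, and the minimum is attained. Partial minimization preserves convexity, so $\hat\phi_i$ is convex.

The function $\hat\phi_i$ is also an infimum of quadratics with Hessian at most $(2/s_i)I$. Hence $\hat\phi_i-\|\cdot\|^2/s_i$ is concave. A finite convex function with this property has a $(2/s_i)$-Lipschitz gradient. The same argument shows that $U_i(\cdot,w)$ is differentiable. If $w$ attains the minimum at $y$, then $U_i(\cdot,w)+\mu p(w)$ touches $\hat\phi_i$ from above at $y$, so $\nabla\hat\phi_i(y)=\nabla_yU_i(y,w)$.

Choosing $w=s_i$ gives $\hat f(x)\le\Phi_\mu(x,s)$. The widths $(s+\bar s)/2$ are also allowed in (3). Thus $\min\hat f\le\Phi_\mu(\frac{x+\bar x}2,\frac{s+\bar s}2)$, and joint convexity completes the proof. ∎

## Appendix B: The subproblem solver

The solver is a variant of the methods in [16, 17], with square-root sampling as in [18]. We include its analysis for completeness.

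Assume $s_i\le1/\gamma$ for all $i$, and define
$$\lambda_i=\frac2{s_i},\quad\beta_i=\sqrt{\frac{\lambda_i}\gamma}\ge1,\quad\beta=\sum_i\beta_i,\quad q_i=\frac{\beta_i}\beta,\quad M=2\beta,\quad\theta=1-\frac1M.$$
Start from $z_0\in\operatorname{dom}\psi$, with $y_i=z_0$ for all $i$ and $\delta_0=0$. For $k=1,\dots,\bar k:=\lceil M\ln(6\beta^2)\rceil$, do the following.

1. Let $z_k$ minimize $\psi(z)+\langle\sum_i\nabla\hat\phi_i(y_i)+\theta\delta_{k-1},z\rangle+\theta\gamma M\|z-z_{k-1}\|^2$.
2. Draw $i$ with probability $q_i$. Put $y_i^+=y_i+(z_k-y_i)/(2\beta_i)$ and $d_i=\nabla\hat\phi_i(y_i^+)-\nabla\hat\phi_i(y_i)$. Set $\delta_k=d_i/q_i$, and replace $y_i$ by $y_i^+$.

Return the point $z^+$ obtained from $z_{\bar k}$ by one proximal gradient step of size $1/\sum_i\lambda_i$.

**Lemma B.1.** *The solver uses $O(\beta\log(2\beta))$ queries and proximal steps, and $\mathbb E[\hat f(z^+)-\min\hat f]\le\frac14[\hat f(z_0)-\min\hat f]$.*

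*Proof.* The count is $2m+\bar k$ queries and $\bar k+1$ proximal steps, and $m\le\beta$.

Let $z^\star$ minimize $\hat f$, let $e_k=z_k-z^\star$, and let
$$D_i(y)=\hat\phi_i(y)-\hat\phi_i(z^\star)-\langle\nabla\hat\phi_i(z^\star),y-z^\star\rangle\ge0.$$
Write $\mathcal D_k$ for $\sum_iD_i(y_i)$ after step $k$. Condition on the first $k-1$ steps, which determine $z_k$, and put $w=\sum_i\nabla D_i(y_i)$.

The optimality conditions for $z_k$ and $z^\star$, with strong monotonicity of $\partial\psi$ and the identity $\gamma+\theta\gamma M=\gamma M$, give
$$\gamma M\|e_k\|^2+\theta\gamma M\|e_k-e_{k-1}\|^2+\langle w+\theta\delta_{k-1},e_k\rangle\le\theta\gamma M\|e_{k-1}\|^2.$$
Applying Young's inequality to $\langle\delta_{k-1},e_k-e_{k-1}\rangle$ yields
$$\gamma M\|e_k\|^2+\langle w,e_k\rangle\le\theta\Big[\gamma M\|e_{k-1}\|^2-\langle\delta_{k-1},e_{k-1}\rangle+\frac{\|\delta_{k-1}\|^2}{\gamma M}\Big].\tag{4}$$

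Define $y_i^+$ and $d_i$ for every $i$, whether or not it is drawn. Then $e_k=(y_i^+-z^\star)+(2\beta_i-1)(y_i^+-y_i)$. Convexity and smoothness give
$$\langle\nabla D_i(y_i^+),y_i^+-z^\star\rangle\ge D_i(y_i^+),\qquad\langle\nabla D_i(y_i^+),y_i^+-y_i\rangle\ge D_i(y_i^+)-D_i(y_i)+\frac{\|d_i\|^2}{2\lambda_i}.$$
Since $2\beta_i=Mq_i$ and $2\beta_i-1\ge\beta_i$, it follows that
$$\langle\nabla D_i(y_i^+),e_k\rangle\ge D_i(y_i)+Mq_i\big(D_i(y_i^+)-D_i(y_i)\big)+\frac{\|d_i\|^2}{\gamma Mq_i}.$$
Sum over $i$ and use $\sum_i\nabla D_i(y_i^+)=w+\mathbb E\delta_k$ to obtain
$$\langle w,e_k\rangle\ge\mathbb E\Big[M\mathcal D_k-\langle\delta_k,e_k\rangle+\frac{\|\delta_k\|^2}{\gamma M}\Big]-\theta M\mathcal D_{k-1}.\tag{5}$$

By (4) and (5), the quantity
$$\mathcal L_k:=\gamma M\|e_k\|^2-\langle\delta_k,e_k\rangle+\frac{\|\delta_k\|^2}{\gamma M}+M\mathcal D_k$$
satisfies $\mathbb E\mathcal L_k\le\theta\,\mathbb E\mathcal L_{k-1}$. Young's inequality also gives $\mathcal L_k\ge\frac34\gamma M\|e_k\|^2$. The initial gap $G=\hat f(z_0)-\min\hat f$ is at least $\frac\gamma2\|e_0\|^2+\mathcal D_0$, so $\mathcal L_0\le2MG$.

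The final proximal gradient step gives $\hat f(z^+)-\min\hat f\le\frac12(\sum_i\lambda_i)\|e_{\bar k}\|^2$, and $\sum_i\lambda_i\le\gamma\beta^2$. The expected gap is therefore at most $\frac43\beta^2\theta^{\bar k}G\le G/4$. ∎

## Appendix C: Analysis of Algorithm 1

**Proof of Theorem 3.2.** Assume $Q<\infty$. Let $G_t=\Phi_{\mu_t}(x_t,s_t)-f^\star$, with $\mu_0=\Delta_0$. Step 3 gives $G_t=\hat f_t(x_t)-f^\star$ for $t\ge1$. Since $\mu_t\le\mu_{t-1}$, Lemma 3.1 gives
$$\hat f_t(x_{t-1})-f^\star\le G_{t-1},\qquad\min\hat f_t-f^\star\le\tfrac12G_{t-1}+\tfrac12\big(\varepsilon+\mu_tP(\bar s)\big).$$
Combining these with step 2,
$$\mathbb EG_t\le\tfrac58\mathbb EG_{t-1}+\tfrac38\big(\varepsilon+\mu_tP(\bar s)\big).$$
Initially, $G_0\le\mu_0(1+P(s_0))\le\mu_0Q$. If $\mathbb EG_{t-1}\le\varepsilon+\mu_{t-1}Q$, then
$$\mathbb EG_t\le\varepsilon+\mu_t\big(\tfrac56Q+\tfrac38P(\bar s)\big)\le\varepsilon+\mu_tQ.$$
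The theorem follows by induction and (2). ∎

**Proof of Theorem 3.3.** Write $H=H(\varepsilon)$. It is finite, because quadratic growth and local Lipschitz continuity imply $U_i(x,s)\to\phi_i(x)$ as $s\to0$.

Choose $(\bar x,\tilde s)$ feasible in the definition of $H$, with cost at most $1.1H$. Put $\bar s_i=\min\{\tilde s_i,s_{0,i}\}$. By monotonicity, $\Psi(\bar x,\bar s)\le f^\star+\varepsilon$. Since $\tilde s_i\le S_i$, we have $p(\bar s_i)\le\max\{1,\sqrt2\,p(\tilde s_i)\}$. Hence $P(s_0)\le P(\bar s)\le1.6H$ and $Q\le4H$.

The index $T$ is the first with $\mu_TH\le\varepsilon$. Theorem 3.2 therefore gives $\mathbb Ef(x_T)-f^\star\le5\varepsilon$. For $t<T$ it gives
$$\mathbb EP(s_t)\le\varepsilon/\mu_t+4H\le5H.$$

In iteration $t+1$, Lemma B.1 applies with $\beta=\sqrt2P(s_t)$, and step 3 uses $m\le\beta$ further queries. No width shrinks by more than half in an iteration, so $P(s_t)\le2^{t/2}P(s_0)$ always. Thus $\log(2\beta)=O(T+\log(2H))$ deterministically. The expected total is $O(HT(T+\log(2H)))$, which is within the stated bound. ∎

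**Proof of Corollary 3.4.** Take $\bar x=x^\star$, with $\bar s_i=0$ when $\rho_i<r$ and $\bar s_i=r/L$ otherwise. Then $\Psi(\bar x,\bar s)=f^\star$, $P(\bar s)\le N$ and $P(s_0)=0$. Apply Theorem 3.2 with $\varepsilon=0$ and $Q\le\frac94N$, and note that $|\mathcal W_t|\le2P(s_t)$. The smoothness claim follows from Lemma 3.1. ∎

## Appendix D: A hard pair of terms

Rescaling $x$ by $L/\gamma$ and $f$ by $L^2/\gamma$ leaves $K$ unchanged, so we assume $\gamma=L=1$ in Appendices D–F.

As in [5], we split a chain of hidden coordinates between two terms. We add a linear *lid* to create a margin at the solution. We also add auxiliary coordinates that keep our stronger queries from seeing ahead in the chain.

Let the *length* $k$ be a positive multiple of $4$, and put
$$\delta=\frac1{2k^{5/2}},\qquad\sigma=\delta k^2,\qquad r_k=\frac1{6144k^2},\qquad u_j=\frac\delta2(k+1-j)(k+2-j)\quad(1\le j\le k+1).$$
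Note that $0\le u_j\le\sigma$. The pair uses hidden coordinates $y_1,\dots,y_k$ and public coordinates $d_0,\dots,d_k$. Let $y_0$ denote the constant $(k+1)\delta$, and let $\ell_j=y_{j-1}-y_j$.

Fix a convex, piecewise linear, $\sigma$-Lipschitz function $\xi\ge0$ with $\xi(0)=0$ and with a kink at every multiple of $\delta/20$ in $[-R-1,R+1]$. Let $J$ be either the odd or the even integers in $[k]$. The two terms are $\phi_J=\max\{V_J,A_J\}$, where
$$V_J=\xi(d_0)+\sigma\sum_{j\in J}\max\{0,\ \ell_j-\delta,\ 2|d_j|-\delta\},\qquad A_J=2r_k+\sum_{j\in J}u_j(\ell_j-\delta).$$
The summands of $V_J$ use disjoint blocks of coordinates. Every piece of $V_J$, and also the lid $A_J$, therefore has squared slope at most $(1+2k)\sigma^2\le1$.

At the point $y_j^\star=(k+1-j)\delta$, $d^\star=0$, we have $V_J=0$ and $A_J=2r_k$. So $\phi_J=A_J$ within distance $r_k$ of this point. Since $y_j^\star=u_j-u_{j+1}$, the point minimizes $\frac12\|x\|^2+\phi_{\rm odd}+\phi_{\rm even}$. Both margins are thus at least $r_k$.

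For $1\le t\le k/2$, let $V_J^t$ be $V_J$ with the pieces $\ell_j-\delta$ deleted for all $j>t$. It involves no hidden coordinate beyond $y_t$.

**Lemma D.1.** *Suppose that $\|x\|\le R$, $1\le t\le k/2$, and $|y_j|\le\delta/16$ at $x$ for all $j\ge t$. Then a query at $x$ receives the same answer for $\phi_J$ as for $V_J^t$.*

*Proof.* Let $\mathcal O$ be the open set on which $|\ell_j|<\delta/4$ for all $j\in J$ with $j>t$. It contains $B(x,\delta/20)$. For these $j$, the function $V_J^t$ depends on neither $y_{j-1}$ nor $y_j$. We first show that the two functions have equal envelopes at every $z\in\mathcal O$ and every $s\ge0$.

The envelope of a maximum of linear functions $a$ is
$$\min_g\max_a\Big\{a(z)+\frac s2\|\nabla a-g\|^2\Big\}.$$
Choose $g$ optimal for $V_J^t$ and supported on the coordinates that $V_J^t$ uses. Call the expression in braces the *score* of $a$. It is convex in $a$ and additive over blocks. Let $\kappa_j$ be the largest score in block $j\in J\cup\{0\}$ among the pieces of $V_J^t$. The envelope of $V_J^t$ is then $\sum_j\kappa_j$.

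Take $u\in[0,\sigma]$ and $j\in J$ with $j>t$, and write $g_j$ for the $d_j$-component of $g$. The block score of $u(\ell_j-\delta)$ is at most
$$-\tfrac34u\delta+su\sigma+\tfrac s2g_j^2.$$
Now average the scores of the retained pieces $0$, $\sigma(2d_j-\delta)$ and $\sigma(-2d_j-\delta)$, with weights $1-\frac u{2\sigma}$, $\frac u{4\sigma}$ and $\frac u{4\sigma}$. The result is $-\frac12u\delta+su\sigma+\frac s2g_j^2$. So the score of $u(\ell_j-\delta)$ is at most $\kappa_j-u\delta/4$. Taking $u=\sigma$ shows that no piece of $V_J$ scores above $\sum_j\kappa_j$.

It remains to consider the lid. For $j\le t$, the function $u_j(\ell_j-\delta)$ is a convex combination of retained pieces, so its score is at most $\kappa_j$. The same holds for the zero function in block $0$. The lid therefore scores at most $\sum_j\kappa_j+2r_k-\frac\delta4\sum_{j\in J,\,j>k/2}u_j$. This is at most $\sum_j\kappa_j$, because
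$$\frac\delta4\sum_{j\in J,\,j>k/2}u_j\ge\frac{\delta^2}4\sum_{a=1}^{k/4}a(2a-1)\ge\frac{\delta^2k^3}{768}=2r_k.$$
Since $\phi_J\ge V_J^t$, the envelopes agree on $\mathcal O$. The case $s=0$ shows that the functions agree there too. Hence values, subdifferentials and envelope gradients agree at $x$.

The proximal point of $V_J^t$ at $x$ leaves unused coordinates unchanged, so it lies in $\mathcal O$. As $\phi_J\ge V_J^t$ with equality on $\mathcal O$, it is also the proximal point of $\phi_J$. Finally, $\xi$ has a kink within distance $\delta/40$ of $x$. The radius of linearity is thus determined inside $B(x,\delta/20)\subseteq\mathcal O$. ∎

Now place several pairs on disjoint coordinates. Assign their hidden coordinates by a uniformly random injection into $n'$ positions that no other term uses. Call a pair of length $k$ *unsolved* while its two terms have together received at most $k/2$ queries.

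**Lemma D.2.** *Suppose that an algorithm names at most $T'$ points of norm at most $R$, counting its queries. If $n'$ is large enough in terms of $T'$, $R$ and the lengths, then the following holds with probability at least $0.99$. Whenever the algorithm names a point $x$, each unsolved pair of length $k$ contributes at least $48r_k$ to $\|x-x^\star\|^2$.*

*Proof.* Consider a simulated oracle. After the $t$-th query to a pair is posed, with $t\le k/2$, it discloses the position of $y_t$ and answers using $V_J^t$. At any later query, it discloses the whole pair and answers truthfully.

Let $Z$ be the number of hidden coordinates, and let $\delta_{\min}$ be the smallest $\delta$ among the pairs. Given the simulated history, each undisclosed coordinate is uniform over at least $n'-Z$ positions. A named point exceeds $\delta_{\min}/16$ in magnitude in at most $(16R/\delta_{\min})^2$ positions. So, except with probability
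$$\frac{T'Z(16R/\delta_{\min})^2}{n'-Z}\le0.01,$$
every named point has magnitude at most $\delta_{\min}/16$ on all coordinates undisclosed at that time. On this event, Lemma D.1 and induction show that the true and simulated runs coincide.

In an unsolved pair, the coordinates $y_j$ with $j>k/2$ are undisclosed. They contribute at least
$$\sum_{a=1}^{k/2}\Big(\frac{15a\delta}{16}\Big)^2\ge\frac{\delta^2k^3}{32}=48r_k.\qquad∎$$

## Appendix E: Proof of Theorem 3.5

Suppose that an algorithm with budget $T\le K(\varepsilon)$ succeeds with probability at least $1/2$ on every instance of the class. We show that $T=\Omega(K(\varepsilon))$ when the dimension is large.

**The bound $T\ge m/2$.** Let each $\phi_i$ be minus its own hidden coordinate. All margins are infinite, and $x^\star$ equals $1$ on each hidden coordinate. If $T<m/2$, more than $m/2$ terms are never queried. By the union bound in Lemma D.2, with probability $0.99$ the output has magnitude at most $1/16$ on their coordinates. Its error is then at least $\frac m4(\frac{15}{16})^2>\frac m5\ge\varepsilon$, a contradiction.

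**Choosing the pairs.** Let $\tau>0$ be the largest number with $\tau\cdot\#\{i:\rho_i<\tau\}\le\varepsilon$. It exists because the left side is nondecreasing, left-continuous and unbounded in $\tau$. Put $N=\#\{i:\rho_i\le\tau\}$. Maximality gives $N\tau\ge\varepsilon$. In particular $N\ge1$, and so $N\ge2$ because $\rho_1=\rho_2$.

Let $\tilde\rho_i=\max\{\rho_i,\tau\}$. Taking $\mathcal W=\{i:\rho_i<\tau\}$ in (1) gives
$$K(\varepsilon)\le m+\sum_i\tilde\rho_i^{-1/2}\le m+3\sum_{a\le m/2}\tilde\rho_{2a}^{-1/2}.\tag{6}$$
The second inequality uses the ordering of the margins and $\rho_1=\rho_2$.

Let $k_a\ge0$ be the largest multiple of $4$ that is at most $(6144\,\tilde\rho_{2a})^{-1/2}$. Then $k_a\ge\tilde\rho_{2a}^{-1/2}/79-4$. If $k_a>0$, let terms $2a-1$ and $2a$ form a hard pair of length $k_a$. Their margins are at least $r_{k_a}\ge\tilde\rho_{2a}$. Set all other terms to zero. Every instance obtained in this way belongs to the class.

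**Counting queries.** With positive probability, the algorithm succeeds and the event of Lemma D.2 holds. Consider such a run. Since $f(x)-f^\star\ge\frac12\|x-x^\star\|^2$, each unsolved pair adds at least $24\tau$ to the error. So at most $\varepsilon/(24\tau)\le N/24$ pairs are unsolved.

The first $\lfloor N/2\rfloor\ge N/3$ values of $k_a$ all equal the maximum $k_1$. Unsolved pairs therefore account for at most one eighth of $\sum_ak_a$. Every other pair received more than $k_a/2$ queries, so (6) gives
$$T\ge\frac7{16}\sum_ak_a\ge\frac7{16}\Big(\frac{K(\varepsilon)-m}{237}-2m\Big).$$
Together with $T\ge m/2$, this proves $T=\Omega(K(\varepsilon))$. ∎

## Appendix F: Proof of Theorem 4.1

Let $k$ be the largest multiple of $4$ that is at most $m^{1/3}$. For large $m$, we have $1024k^2\le m$. Take $N=512k^2$ hard pairs of length $k$. Let each remaining term be $(|e|-1)_+$, where $e$ is a public coordinate of its own. Permute the terms uniformly at random.

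**Part (a).** The remaining terms have margin $1$. So for all $\varepsilon$,
$$K(\varepsilon)\le2m+2Nr_k^{-1/2}=O(m+k^3)=O(m).$$
Since $\sum_i\phi_i$ is $m$-Lipschitz, $f(0)-f^\star\le m^2/2$. By Lemma 2.1, we may take $x_0=0$ and $\Delta_0=m^2$. Apply Theorem 3.3 with accuracy $\varepsilon/5$.

**Part (b).** Let $T=\lfloor mk/32\rfloor$. Consider the modified run in which the method is always told that nothing has been eliminated. Its visiting order is independent of the permutation. So it makes $2NT/m\le Nk/16$ queries to hard pairs in expectation. With probability at least $3/4$ it makes at most $Nk/4$, and then at least $N/2$ pairs remain unsolved.

Apply Lemma D.2 to the modified run. With probability at least $0.74$, every query point, center and output through step $T$ satisfies
$$\|x-x^\star\|^2\ge\frac N2\cdot48r_k=2.$$
Each such point has error at least $1$. A ball centered at such a point and containing $x^\star$ has radius at least $\sqrt2$.

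No term is linear on such a ball $\mathcal B$. For $(|e|-1)_+$, the coordinate $e$ ranges over an interval that contains $0$ and has length greater than $2$, so the interval has a kink in its interior.

Suppose instead that some $\phi_J$ is linear on $\mathcal B$. The set $\mathcal B\cap B(x^\star,r_k)$ has interior, so $\phi_J=A_J\ge V_J$ on $\mathcal B$. Let $j=\min J\in\{1,2\}$. Each summand of $V_J$ dominates the corresponding summand of $A_J$, so on $\mathcal B$,
$$\sigma(\ell_j-\delta)_+-u_j(\ell_j-\delta)\le2r_k.$$
Since $\frac38\sigma\le u_j\le\frac58\sigma$, this gives $|\ell_j-\delta|\le16r_k/(3\sigma)<1$. But $\ell_j$ varies by at least $2\sqrt2$ over $\mathcal B$, a contradiction.

By induction on the steps, the real run eliminates nothing and coincides with the modified run on this event. Averaging over the family gives a fixed instance with the stated probability. ∎

## Appendix G: The examples

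**Group lasso.** Take $\psi(x)=\frac12\|x-b\|^2$ and $\phi_i(x)=\ell(A_i^\top x)$, where $\ell(v)=D(\|v\|-\lambda)_+$. The optimality conditions give $\|A_i^\top x^\star\|\le\lambda$, with $A_i^\top x^\star=\lambda\omega_i^\star/\|\omega_i^\star\|$ whenever $\omega_i^\star\ne0$. Hence $A_i\omega_i^\star\in\partial\phi_i(x^\star)$, and $x^\star$ solves (P).

The function $\ell$ is $D$-Lipschitz, and it is linear within distance $\lambda-\|A_i^\top x^\star\|$ of $A_i^\top x^\star$. It is radial, so its envelope reduces to a scalar computation. Apply Theorem 3.3 with these envelopes, as described in §3.2, and bound $H$ as in Proposition 2.2(b). Strong convexity converts objective error into squared distance.

**Proof of Corollary 4.2.** Here $\gamma=1$, $L=C$ and $\rho_i\ge|1-b_i\langle a_i,x^\star\rangle|$. By assumption, the $j$-th smallest margin is at least $(j-N_0)/(\nu m)$. Let $\mathcal W$ index the $N_0$ smallest margins. The sum in (1) is then at most $\sqrt{C\nu m}\sum_{j\le m}j^{-1/2}\le2m\sqrt{\nu C}$.

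For the second claim, let $t<1/2$ and consider the slab $\{z:|1-\langle z,x\rangle|\le t\}$. It misses the unit ball when $\|x\|\le1/2$, and it has width at most $4t$ otherwise. Its probability is therefore at most $4\nu_0t$.

We use the relative Vapnik–Chervonenkis inequality [19, Theorem 5.1] in the following form. For a class of VC dimension $d$, with probability at least $1-1/m$, every set in the class with probability $\pi$ contains at most $2m\pi+O(d\log m)$ of $m$ i.i.d. points. Slabs have VC dimension $O(n)$, so the assumption holds for all $x$ and all $t<1/2$ simultaneously. For $t\ge1/2$, it holds whenever $\nu\ge2$. ∎
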